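# Posterior Covariance Structures Far from the Observations: Sharp Error Function Profiles on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior covariance of a noise-free Gaussian process on the real line with Gaussian covariance, at two points that no observation separates. Let $D$ be their distance to the observations, measured in bandwidths. Cai, Chow and Xi showed that the posterior covariance is close to the prior covariance for large $D$, up to a design-dependent factor that can be arbitrarily large. We determine what holds for all designs at once. In each gap of any design, the posterior covariance equals the prior covariance times a two-parameter error function profile, with error at most $C/D$ for an absolute constant $C$. The rate $1/D$ is optimal. If one parameter must be computed from the observations on the left and the other from those on the right, the optimal rate is $D^{-1/3}$. It is attained by taking the parameters to be the maximizers of two kriging weights.

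## 1. Introduction

Let $Z$ be a centered Gaussian process on $\mathbb R$ with covariance $\kappa_\rho(x,y)=\exp(-(x-y)^2/(2\rho^2))$, observed without noise on a design $S=\{s_1<\dots<s_r\}$. Its posterior covariance is

$$R_{S,\rho}(x,y)=\kappa_\rho(x,y)-K_{xS}K_{SS}^{-1}K_{Sy}.$$

A *gap* is a connected component of $\mathbb R\setminus S$, bounded or not. We write $D(x)=\operatorname{dist}(x,S)/\rho$ and $D(x,y)=\min\{D(x),D(y)\}$.

Cai, Chow and Xi [2] describe $R_{S,\rho}$ through such distances and use the description to design indicators, sparse corrections and preconditioners. Their small bandwidth results [2, Theorems 3.3 and 3.5, Corollary 3.6] rest on the estimate

$$|R_{S,\rho}(x,y)-\kappa_\rho(x,y)|\le \sqrt r\,\Gamma_2\,e^{-D(x)^2/2},\qquad \Gamma_2=\max_y\|K_{SS}^{-1}K_{Sy}\|_2. \tag{1.1}$$

The factor $\sqrt r\,\Gamma_2$ cannot be dropped. Vazquez and Bect [10] showed that the posterior variance can tend to zero at any distance from the data, and Karvonen and Oates [8] give recent quantitative bounds. These results do not describe the passage from negligible variance to the prior variance.

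We show that this passage has the same shape for every design on the line. With $\Phi$ the standard normal distribution function, put

$$\Psi_{a,b}(x)=\Big[\Phi\big(2(x-a)/\rho\big)-\Phi\big(2(x-b)/\rho\big)\Big]_+ .$$

Our main result (Theorem 3.9) is that for every $S$, every $\rho$ and every gap $J$ there are $-\infty\le a_*\le b_*\le\infty$ such that

$$\Big|R_{S,\rho}(x,y)-\kappa_\rho(x,y)\,\Psi_{a_*,b_*}\Big(\frac{x+y}2\Big)\Big|\le\frac{C}{D(x,y)},\qquad x,y\in J. \tag{1.2}$$

The constant does not depend on the number of observations, their spacing, or the conditioning of $K_{SS}$. The rate is optimal (Theorem 4.1).

There are also explicit parameters $a$ and $b$, which we call *fronts*. They depend only on the observations to the left and to the right of $J$, respectively. They satisfy (1.2) whenever $b-a\ge\rho$, and in general they give error $CD^{-1/3}$ (Theorems 3.4 and 3.8). No choice of parameters that treats the two sides separately improves the exponent $1/3$ (Theorem 4.2).

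Error function profiles are familiar from the edge of the Ginibre ensemble [4] and from partial Bergman kernels. The results of Ross and Singer [9] and Hedenmalm and Wennman [5] are the closest to ours, because $R_{S,\rho}$ is, up to Gaussian factors, the reproducing kernel of the Fock space functions that vanish on $S$. Those results are asymptotic statements about a fixed geometry with a smooth interface. The kernels in (1.2) also occur in the work of Ameur, Kang and Makarov [1], under an assumption of translation invariance. In (1.2) the real zero set is arbitrary and the two interfaces may collide. The scale $D^{-1/3}$ was suggested by the tacnode of nonintersecting Brownian motions [3, 6].

The proofs use total positivity in place of asymptotic analysis. The key step shows that the kriging weights of all observations on one side of $x$ have nearly the same logarithmic derivative at $x$.

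Section 2 defines the fronts and gives two examples. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

**Notation.** By scaling we take $\rho=1$ and drop it from the notation. We write $V_S(x)=R_S(x,x)$. The *kriging weights* $\ell_j(y)$ are the entries of $K_{SS}^{-1}K_{Sy}$, and $\lambda_j=\ell_j'/\ell_j$. With $\gamma(t)=\sqrt{2/\pi}\,e^{-2t^2}$, we have $\Psi_{a,b}=\gamma*\mathbf 1_{[a,b]}$. The constants $C,c>0$ and those in $O(\cdot)$ are absolute, and "large" means larger than an absolute constant.

## 2. Preliminary Observations

The fronts are defined through the weight of the outermost observation.

**Lemma 2.1.** *On $[s_r,\infty)$ we have $\lambda_r'\le-1$. Moreover $\lambda_r(s_r)\ge0$.*

*Proof.* This is clear for $r=1$. For $r\ge2$, the function $F(y)=e^{y^2/2}\ell_r(y)$ is a combination of the $r$ exponentials $e^{s_jy}$, with zeros $s_1,\dots,s_{r-1}$. For each real $t$, the function $F'-tF$ has at most $r-1$ real zeros, and Rolle's theorem places $r-2$ of them to the left of $s_{r-1}$. Hence $F'/F=\lambda_r+y$ is injective on $(s_{r-1},\infty)$. It therefore decreases from $+\infty$ to its limit $s_r$. ∎

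Thus $\ell_r$ has a unique maximizer $a(S)$ on $[s_r,\infty)$, and $\lambda_r(a(S))=0$. For a gap $J$, let $S^-$ and $S^+$ be the observations to its left and right. The **fronts** of $J$ are

$$a=a(S^-),\qquad b=-a(-S^+),$$

with $a=-\infty$ if $S^-$ is empty and $b=\infty$ if $S^+$ is empty. It can happen that $a>b$.

**Example 2.2 (a cluster).** Let $n\ge2$ observations tend to $0$. Taking divided differences shows that the span of the functions $e^{s_jy}$ tends to the polynomials of degree less than $n$. Hence, locally uniformly for $x,y>0$,

$$\lambda_j(y)\to\frac{n-1}y-y,\qquad \frac{R_S(x,y)}{\kappa(x,y)}\to e^{-xy}\sum_{i\ge n}\frac{(xy)^i}{i!}=\int_0^{xy}\frac{t^{n-1}e^{-t}}{(n-1)!}\,dt. \tag{2.1}$$

The front tends to $\sqrt{n-1}$.

**Example 2.3 (a uniform grid).** For $S=\{-(n-1)h,\dots,-h,0\}$, polynomial interpolation in the variable $e^{-hy}$ gives

$$\ell_n(y)=e^{-y^2/2}\prod_{i=1}^{n-1}\frac{1-e^{-h(y+ih)}}{1-e^{-ih^2}},\qquad a=\sum_{i=1}^{n-1}\frac h{e^{h(a+ih)}-1}.$$

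If $h\to0$ and $nh^2\to\infty$, the second equation becomes $ha=-\ln(1-e^{-ha})$, so $ha\to\ln2$. In the original units, the front lies about $\rho^2\ln 2/h$ beyond the last observation.

By Theorem 3.5 below, the variance is close to $0$ on most of this stretch. The indicator $1-e^{-D(x)^2/2}$ of [2] is close to $1$ there. So an ordinary fine grid can already place a front many bandwidths from the data.

## 3. Theoretical Analysis

The only outside result we need is the extended total positivity of the Gaussian kernel [7]. It also follows from the Harish-Chandra–Itzykson–Zuber formula, which Yarotsky [11] used to study Gaussian interpolation.

> For every $n$, the quotient $\det[\kappa(u_i,v_j)]_{i,j\le n}\big/\prod_{i<j}(u_j-u_i)(v_j-v_i)$ extends to a positive real-analytic function on $\mathbb R^{2n}$.

Put $K=K_{SS}$, $p(x)=\prod_j(x-s_j)$ and $\sigma_j=\operatorname{sign}p'(s_j)$. Let $q_j$ be the Lagrange polynomials of $S$. By the formulas of Schur, Cramer and Jacobi, the minors of $R_S$, of $[\ell_j(x)]$ and of $K^{-1}$ are signed ratios of such determinants. This gives three facts.

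- **(P1)** $R_S(x,t)=p(x)p(t)G(x,t)$, where $G>0$ is analytic and $\partial_x\partial_t\log G\ge0$.
- **(P2)** $\ell_j/q_j$ is positive and analytic. The expression $\ell_i(x)\ell_j(y)-\ell_j(x)\ell_i(y)$ has the sign of the same expression in $q_i,q_j$.
- **(P3)** $(K^{-1})_{ij}=\sigma_i\sigma_jA_{ij}$, where $A$ is symmetric and all its minors are positive.

### 3.1. Kriging Weights and the Midpoint Formula

Fix a gap $J=(s_k,s_{k+1})$, with $s_{r+1}=\infty$. By reflection we may assume $k\ge1$. Define

$$m_j(x)=\partial_tR_S(x,t)\big|_{t=s_j},\qquad \mu_j=m_j'/m_j,\qquad P=R_S/\kappa.$$

By (P1) and (P2), $m_j(x)$ and $(x-s_j)\ell_j(x)$ both have the sign of $\sigma_jp(x)$. Differentiating $R_S(x,y)=\kappa(x,y)-\sum_i\ell_i(x)\kappa(s_i,y)$ gives

$$\kappa\,\partial_yP=(\partial_y+y-x)R_S=\sum_i(x-s_i)\ell_i(x)\kappa(s_i,y).$$

At $y=s_j$ this reads $m_j(x)=\sum_iK_{ji}(x-s_i)\ell_i(x)$. Consequently

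$$|x-s_j|\,|\ell_j(x)|=\sum_iA_{ji}|m_i(x)|, \tag{3.1}$$

and for $x,y\in J$,

$$\kappa\,\partial_yP=B^--B^+,\qquad B^-=\sum_{j\le k}|m_j(x)\ell_j(y)|,\quad B^+=\sum_{j>k}|m_j(x)\ell_j(y)|. \tag{3.2}$$

**Lemma 3.1.** *On $J$,*

$$\lambda_k\le\dots\le\lambda_1\le\mu_1\le\dots\le\mu_r,\qquad \lambda_1\le\lambda_k+\frac1{x-s_k}.$$

*If $k<r$, the chain continues with $\mu_r\le\lambda_r\le\dots\le\lambda_{k+1}$.*

*Proof.* By (P1), $\partial_x\log|R_S(x,t)|$ extends to a nondecreasing function of $t\in\mathbb R$, equal to $\mu_j$ at $t=s_j$. It tends to $\lambda_1$ as $t\to-\infty$, because $R_S(x,t)/\kappa(s_1,t)\to-\ell_1(x)$ together with its $x$-derivative. Hence $\lambda_1\le\mu_1\le\dots\le\mu_r$.

For $i<j\le k$ we have $q_i'/q_i-q_j'/q_j=(x-s_j)^{-1}-(x-s_i)^{-1}>0$. Letting $y\to x$ in (P2) gives $\lambda_i\ge\lambda_j$. The continuation of the chain follows by reflection.

Finally, let $g_j$ denote either side of (3.1). By the Cauchy–Binet formula and (P3),

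$$g_1g_k'-g_1'g_k=\sum_{i<j}(A_{1i}A_{kj}-A_{1j}A_{ki})\,|m_im_j|\,(\mu_j-\mu_i)\ge0.$$

This says that $\lambda_1+(x-s_1)^{-1}\le\lambda_k+(x-s_k)^{-1}$. ∎

The next lemma shows that $B^-$ is nearly symmetric and nearly of rank one.

**Lemma 3.2.** *Let $\beta=\log B^-$ and $\varepsilon(x)=(\beta_x-\beta_y)(x,x)$. For $x,y\in J$,*

$$0\le\beta_y(x,y)-\lambda_k(y)\le\frac1{y-s_k},\qquad 0\le\varepsilon(x)\le\frac1{x-s_k},\qquad |\beta_{xy}(x,x)|\le\frac1{(x-s_k)^2}.$$

*In particular,*

$$0\le\frac d{dx}\log B^-(x,x)-2\lambda_k(x)\le\frac3{x-s_k}. \tag{3.3}$$

*Proof.* Give $j\le k$ the probability $|m_j(x)\ell_j(y)|/B^-$. Then

$$\beta_x=\mathbb E\mu_j(x),\qquad \beta_y=\mathbb E\lambda_j(y),\qquad \beta_{xy}=\operatorname{Cov}(\mu_j(x),\lambda_j(y)).$$

The first claim follows from Lemma 3.1. Now take $y=x$. By (3.1),

$$\sum_{j\le k}\big(|m_j|'g_j-|m_j|g_j'\big)=\sum_{j\le k}\sum_iA_{ji}|m_jm_i|(\mu_j-\mu_i)\le0,$$

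since the terms with $i\le k$ cancel and the others are nonpositive. Dividing by $B^-(x,x)$ gives

$$\mathbb E\big[(x-s_j)(\mu_j-\lambda_j)\big]\le1.$$

As $\mu_j\ge\lambda_j$, this proves the second claim.

The variable $\mu_j-\lambda_1$ is nonnegative with mean at most $\varepsilon$, and $\lambda_j$ ranges over an interval of length at most $(x-s_k)^{-1}$. This proves the third claim. Lastly, the derivative in (3.3) equals $\varepsilon+2\beta_y$. ∎

For a bounded gap we must compare the two sides. Call $|\ell_j|$ and $|m_j|$ *left functions* if $j\le k$ and *right functions* if $j>k$. For such a function $f$, let $f^0$ be the corresponding function computed from its own side alone, and put

$$\chi_f=1-f/f^0.$$

For $u\ge0$ let $S_u=S^-\cup(S^++u)$. A subscript $u$ refers to this design.

**Lemma 3.3.** *The following statements and their mirror images hold on a bounded gap $J$.*

*(a) If $f$ is a left function, then $f_u\to f^0$ as $u\to\infty$, and $\partial_uf_u=\sum_gc_g(u)\,g_u$. Here $g_u$ runs over the right functions of $S_u$, and the coefficients $c_g(u)\ge0$ do not depend on $x$.*

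*(b) If $f$ is a left function, then $0\le\chi_f\le1$ and $\chi_f$ is nondecreasing.*

*(c) The function $E=V_S-V_{S^-}-V_{S^+}+1$ satisfies*

$$E=2\int_0^\infty\sum_{i>k}\big(|m^0_{i,u}\ell^0_{i,u}|-|m_{i,u}\ell_{i,u}|\big)\,du\ \ge0. \tag{3.4}$$

*Proof.* Differentiating $K\ell(x)=K_{Sx}$ and the definition of $R_S$ gives

$$\partial_{s_i}\ell_j=(K^{-1})_{ji}m_i-\ell_j'(s_i)\ell_i,\qquad \partial_{s_i}R_S(x,y)=-m_i(x)\ell_i(y)-\ell_i(x)m_i(y). \tag{3.5}$$

For $i\ne j$ it follows that $\partial_{s_i}m_j=-\ell_i'(s_j)m_i-m_i'(s_j)\ell_i$.

Let $j\le k<i$. By (P1)–(P3), the four numbers $(K^{-1})_{ji}$, $\ell_j'(s_i)$, $-\ell_i'(s_j)$ and $m_i'(s_j)$ have sign $\sigma_i\sigma_j$. On $J$, the functions $m_i$ and $-\ell_i$ have the sign of $\sigma_ip$. So every term of $\partial_{s_i}\ell_j$ and $\partial_{s_i}m_j$ has the sign of $\sigma_jp$, which is the sign of $\ell_j$ and $m_j$. Summing over $i>k$ gives the formula in (a). The limit holds because the kernel matrix becomes block diagonal.

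By Lemma 3.1, each $g_u/f_u$ is nondecreasing in $x$. Hence $\log(f^0/f)=\int_0^\infty\sum_gc_g\,g_u/f_u\,du$ is nonnegative and nondecreasing, which is (b).

By (3.5), $\partial_uV_{S_u}=2\sum_{i>k}|m_{i,u}\ell_{i,u}|$, and likewise for $V_{S^++u}$. These variances tend to $V_{S^-}$ and $1$. Integrating and subtracting gives (c). ∎

Two consequences will be used repeatedly. First, (3.5) shows that $\partial_{s_i}V_S(x)$ has the sign of $s_i-x$ for $x\notin S$. Thus moving observations away from $x$ increases the variance at $x$.

Second,

$$B^\pm\le2. \tag{3.6}$$

By Lemma 3.3(b) it suffices to check this when $k=r$. In that case $P(x,\cdot)$ increases from $0$ to $1$, so $0\le R_S\le\kappa$. Also $|\partial_yR_S|\le1$ by Cauchy–Schwarz. Therefore $B^-=(\partial_y+y-x)R_S\le1+e^{-1/2}$.

We can now reduce the covariance to the variance.

**Theorem 3.4.** *If $x$ and $y$ lie in the same gap of $S$, then*

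$$\Big|R_S(x,y)-\kappa(x,y)V_S\Big(\frac{x+y}2\Big)\Big|\le\frac6{D(x,y)}.$$

*Proof.* Let $x<y$ and $D=D(x,y)$. We have

$$\beta(x,y)-\beta(y,x)=\int_x^y\Big(\beta_y(x,t)+\beta_y(y,t)-\frac d{dt}\beta(t,t)\Big)dt.$$

By Lemma 3.2 the integrand has modulus at most $3/D$. With (3.6) this gives $|B^-(x,y)-B^-(y,x)|\le6|x-y|/D$. The same holds for $B^+$, and for all pairs of points in $[x,y]$.

Put $z=(x+y)/2$. By (3.2) and the symmetry of $P$,

$$|\partial_tP(z+t,z-t)|\le24\,te^{2t^2}/D.$$

Integrate from $0$ to $(y-x)/2$ and multiply by $\kappa(x,y)$. ∎

### 3.2. One-Sided Case

Let $J=(s_r,\infty)$, $a=a(S)$ and $L=a-s_r$.

**Theorem 3.5.** *(i) For all $x>s_r$, $\ |V_S(x)-\Phi(2(x-a))|\le C/D(x)$.*

*(ii) If $L$ is large, then on $(s_r+1,\infty)$ all the functions $\lambda_j$ and $\mu_j$ lie between two decreasing functions $\lambda_r\le\theta$. Both equal*

$$-2(x-a)+O\Big(\frac{1+(x-a)^2}L\Big)\qquad\text{for }|x-a|\le L/4. \tag{3.7}$$

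*Proof.* (i) The function $\nu(x)=V_S'(x)=2B^-(x,x)\le4$ is a probability density on $J$. By (3.3),

$$0\le\nu'/\nu-2\lambda_r\le3/D. \tag{3.8}$$

Lemma 2.1 then gives $\nu'/\nu\le-2(x-a)+3$ for $x\ge a+1$. Hence $1-V_S(x)\le Ce^{-(x-a)^2/2}$ for $x\ge a$. This proves (i) when $D(x)\ge2L$, since then $x-a\ge D(x)/2$. It remains to bound the error by $C/L$, and we may assume that $L$ is large.

By (3.2), $\kappa P_{xy}=B^-\cdot(\beta_x+x-y)$. This function is symmetric, so its two partial derivatives agree on the diagonal:

$$\varepsilon\beta_x+\beta_{xx}-\beta_{xy}+2=0.$$

For $\Lambda(x)=\beta_x(x,x)$ this is the differential equation

$$\Lambda'=-2-\varepsilon\Lambda+2\beta_{xy}(x,x).$$

For $|x-a|\le L/2$, Lemma 3.2 gives $\Lambda=\lambda_r+O(1/L)$ and $\Lambda'=-2+O((1+|\Lambda|)/L)$. Since $\Lambda(a)=O(1/L)$, Gronwall's inequality gives $|\Lambda|\le C(1+|x-a|)$. Integrating once more proves (3.7) for $\lambda_r$ on the range $|x-a|\le L/2$.

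From (3.8) we now get

$$\nu(a+t)=\nu(a)e^{-2t^2}\big(1+O((1+|t|^3)/L)\big),\qquad |t|\le L^{1/3}. \tag{3.9}$$

By (3.8) and Lemma 2.1, we also have $\nu(a+t)\le4e^{-t^2+|t|}$ throughout $J$. Therefore

$$V_S(a+t)=\nu(a)\int_{-\infty}^te^{-2\tau^2}d\tau+O(1/L).$$

Letting $t\to\infty$ gives $\nu(a)=\sqrt{2/\pi}+O(1/L)$, and (i) follows.

(ii) Let $T=S\cup\{s_r+1\}$. Its last weight is a multiple of $R_S(\cdot,s_r+1)$. Let $\theta$ be the logarithmic derivative of that weight. Then $\theta$ is decreasing by Lemma 2.1, and $\lambda_r\le\lambda_j,\mu_j\le\theta$ by Lemma 3.1 and (P1). Thus $a_T=a(T)\ge a$ and $L_T=a_T-s_r-1\ge L-1$. The proof of (i), applied to $T$, gives (3.7) for $\theta$ with $a_T$ in place of $a$. It suffices to show that $a_T-a=O(1/L)$.

The difference $V_S-V_T$ is a multiple of $R_S(\cdot,s_r+1)^2$, so its logarithmic derivative is $2\theta$. Put $Q=(V_S-V_T)/V_T'$ and $z=a_T+L_T$. By (3.8) for $T$, we have $Q(a_T)\le8Q(z)$. Beyond $z$, the logarithmic derivative of $V_T'$ is at most $-L_T$, so

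$$Q(z)\le(1-V_T(z))/V_T'(z)\le1/L_T.$$

Hence $V_S(a_T)-V_T(a_T)=O(1/L)$. By (i), this means $\Phi(2(a_T-a))-\tfrac12=O(1/L)$, as required. ∎

Integrating (3.7) gives $\ell_j(a+t)=\ell_j(a)\exp\big(-t^2+O((1+|t|^3)/L)\big)$ for every $j$ and $|t|\le L/4$. By Lemmas 2.1 and 3.1, the norm $\|K_{SS}^{-1}K_{Sy}\|_2$ in (1.1) attains its maximum over $J$ in $[a,a+1/L]$. In words:

> *When the front is far from the data, the variance passes through $1/2$ where the kriging weights are largest.*

The front can also be bounded without solving a linear system.

**Proposition 3.6.** $\ \max_j\big(s_j+\sqrt{r-j}\big)\le a(S)\le s_r+\sqrt{r-1}$.

*Proof.* For $y>s_r$, formula (3.5), the signs (P1)–(P3) and Lemma 3.1 give

$$\partial_{s_i}\lambda_r=(K^{-1})_{ri}\frac{m_i}{\ell_r}(\mu_i-\lambda_r)-\ell_r'(s_i)\frac{\ell_i}{\ell_r}(\lambda_i-\lambda_r)\ge0.$$

For the upper bound, move all points up to $s_r$ and use (2.1). For the lower bound, send $s_1,\dots,s_{j-1}$ to $-\infty$ and move the others down to $s_j$. ∎

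### 3.3. Two-Sided Case

Let $J$ be bounded, with fronts $a,b$ and *separation* $\delta=b-a$. By Lemma 3.3(c),

$$(V_{S^-}+V_{S^+}-1)_+\le V_S\le\min\{V_{S^-},V_{S^+}\}.$$

For $v,w\in[0,1]$ we have $\min\{v,w\}-(v+w-1)_+=\min\{v,w,1-v,1-w\}$. Theorem 3.5(i) therefore gives

$$|V_S(x)-\Psi_{a,b}(x)|\le C/D(x)+\min\big\{e^{-2(x-a)^2},e^{-2(x-b)^2}\big\}. \tag{3.10}$$

Only points near both fronts remain. The next lemma shows that even a small separation decouples the two sides.

**Lemma 3.7.** *There is an absolute $c_0>0$ with the following property. Let $L$ be large, with $L\le\min\{a-s_k,\ s_{k+1}-b\}$ and $L^{-1/3}\le\delta\le L^{1/2}$. Then every left or right function $f$ satisfies*

$$\chi_f(x)\le\exp\big(-c_0\sqrt{L\delta^3}\big)\qquad\text{if }\operatorname{dist}(x,[a,b])\le w:=c_0\sqrt{L\delta}.$$

*Proof.* By symmetry let $f$ be a left function. Let $\theta^-$ be the upper bound from Theorem 3.5(ii) for $S^-$, and let $\theta^+$ be the mirrored lower bound for $S^+$. Both are decreasing. By the mirror image of Lemma 3.3(b), each right function satisfies

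$$(\log g_u)'(t)\ge(\log g_u^0)'(t)\ge\theta^+(t-u)\ge\theta^+(t).$$

By Lemma 3.3(a), $f^0-f$ is a positive mixture of such functions. Hence $(\log\chi_f)'\ge\theta^+-\theta^-$. Within distance $2w$ of $[a,b]$, (3.7) gives

$$\theta^+-\theta^-\ge2\delta-C(1+w^2+\delta^2)/L\ge\delta,$$

provided $c_0$ is small and $L$ is large. Thus $\chi_f(x)\le e^{-\delta w}\chi_f(x+w)\le e^{-\delta w}$. ∎

**Theorem 3.8.** *Let $x$ lie in a bounded gap with fronts $a,b$, and let $0<D\le D(x)$. Then*

$$|V_S(x)-\Psi_{a,b}(x)|\le\frac CD+\frac C{D^{1/3}}\exp\Big(-c\sqrt{D\,(b-a)_+^3}\Big).$$

*Proof.* We may assume that $D$ is large. Put $L=D/2$, and suppose first that $\delta\ge L^{-1/3}$. By (3.10) we may assume $|x-a|,|x-b|\le D^{1/4}$. Theorem 3.5(i) gives $V_S(x)=\Psi_{a,b}(x)+E(x)+O(1/D)$.

Split the integral (3.4) at $u_0=2D^{1/4}$. The part beyond $u_0$ is at most $1-V_{S^++u_0}(x)=O(1/D)$. For $u\le u_0$, Lemma 3.7 applies to $S_u$ at $x$. By (3.6), this part is at most

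$$8\int_\delta^\infty e^{-c_0\sqrt{Lt^3}}\,dt\le CL^{-1/3}e^{-c\sqrt{L\delta^3}}.$$

If $\delta<L^{-1/3}$, take $u=L^{-1/3}-\delta$. The first case gives $V_S(x)\le V_{S_u}(x)\le CD^{-1/3}$. Also $\Psi_{a,b}\le CD^{-1/3}$, and the claim follows. ∎

### 3.4. Colliding Fronts

The second term in Theorem 3.8 can be removed by adjusting the two parameters jointly.

**Theorem 3.9.** *For every finite nonempty $S\subset\mathbb R$ and every gap $J$, there are $-\infty\le a_*\le b_*\le\infty$ such that (1.2) holds with an absolute constant $C$.*

*Proof.* By Theorem 3.4 it suffices to treat $x=y$. By Theorem 3.5 we may assume that $J$ is bounded. Translate so that $a+b=0$.

By (3.10), the profile $\Psi_{a,b}$ works unless some $x_0\in J$ has $D(x_0)$ large and $|x_0-a|,|x_0-b|\le\sqrt{\log D(x_0)}$. (If $a>b$, this profile is zero and we take $a_*=b_*$.) Assume that such an $x_0$ exists, and put

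$$L=D(x_0)/2,\qquad \xi=L^{1/3},\qquad I=[-\log L,\log L],\qquad \delta_1=\xi^{-1}\log L.$$

Then $a-s_k\ge L$, $s_{k+1}-b\ge L$, and $D\ge L$ on $I$. These inequalities persist when the two groups are moved outward.

We have $D(x)\le3L+|x|$ and $V_S\le\min V_{S^\pm}$. Theorem 3.5(i) therefore gives

$$V_S(x)\le C/D(x)\qquad\text{for }x\in J,\ |x|\ge\tfrac14\log L. \tag{3.11}$$

Any profile with $|a_*|,|b_*|\le\frac12\log L$ obeys the same bound outside $I$. So it suffices to find such a profile with error $O(1/L)$ on $I$. If $\delta\ge\delta_1$, Theorem 3.8 provides one. Two cases remain, separated by a large absolute constant $H$.

**Case 1: $H/\xi\le\delta<\delta_1$.** We show that $E$ is a Gaussian times an affine function, up to $O(1/L)$.

For $\varphi\in C(I)$, let $N(\varphi)$ be the least $N$ for which there are $|\alpha_0|,|\alpha_1|\le N$ with

$$|\varphi(x)-\alpha_0-\alpha_1x/\xi|\le N(1+x^2)/\xi^2\qquad\text{on }I.$$

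This is a norm. It satisfies $N(\varphi\psi)\le6N(\varphi)N(\psi)$ and $N(\varphi)\le\xi^2\max_I|\varphi|$.

Consider all designs obtained by translating $S^-$ to the left and $S^+$ to the right, with separation at most $\delta_1$. For a left or right function $f$ of such a design, let $\delta_f$ be the separation of that design. Let $M\le\xi^2$ be the supremum of $N(\chi_f)$ over all these functions.

Integrate Lemma 3.3(a), or its mirror image, until the separation reaches $\delta_1$. This gives

$$\chi_f(x)=\int\frac{1-\chi_g(x)}{1-\chi_g(0)}\;\frac{g^0(x)f^0(0)}{g^0(0)f^0(x)}\;d\omega(g)+\chi_*(x). \tag{3.12}$$

Here $g$ runs over functions of the opposite side with $\delta_f\le\delta_g\le\delta_1$, the measure is $d\omega=c_g(u)\,g_u(0)\,du/f^0(0)$, and $\chi_*$ is the value of $\chi_f$ at separation $\delta_1$. Lemma 3.7 gives

$$\omega\{\delta_g\ge t\}\le e^{-c_0(\xi t)^{3/2}}\ \ (t\ge\delta_f),\qquad \chi_g(0)\le e^{-c_0},\qquad 0\le\chi_*\le L^{-2}\ \text{ on }I.$$

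By (3.7), the second fraction in (3.12) equals $\exp\big(\pm2\delta_gx+O((1+|x|^3)/L)\big)$, so its norm is at most $C(\xi\delta_g)^2$. Taking norms in (3.12) gives

$$N(\chi_f)\le C(1+M)e^{-\xi\delta_f}+1/L.$$

For large $H$ this forces $M\le1$. Since $\xi\delta_f\le\log L$, we conclude that $N(\chi_f)\le Ce^{-\xi\delta_f}$.

Now consider (3.4). The part with $\delta+u\ge\delta_1$ is the function $E$ of the design $S_{\delta_1-\delta}$. It is $O(1/L)$ on $I$ by Theorems 3.5 and 3.8. In the other part, each summand equals $|m^0_{i,u}\ell^0_{i,u}|\,(\chi+\tilde\chi-\chi\tilde\chi)$, where $\chi,\tilde\chi$ belong to $|m_{i,u}|,|\ell_{i,u}|$. By (3.7),

$$|m^0_{i,u}\ell^0_{i,u}|(x)=|m^0_{i,u}\ell^0_{i,u}|(0)\;e^{-2x^2}\exp\big(4(b+u)x+O((1+|x|^3)/L)\big).$$

Using (3.6), we get $E=\gamma\varphi+O(1/L)$ on $I$, where

$$N(\varphi)\le C\int_\delta^\infty(\xi t)^2e^{-\xi t}\,dt\le C\eta,\qquad \eta=\xi^{-1}e^{-\xi\delta/2}.$$

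Since $\gamma'=-4x\gamma$, there are $\alpha_0,\alpha_1=O(\eta)$ with

$$V_S=\Psi_{a,b}+\alpha_0\gamma+\xi^{-1}\alpha_1\gamma'+O(1/L)\qquad\text{on }I.$$

For large $H$ we have $|\alpha_0|,|\alpha_1|\le\delta/2$. Let $[a_*,b_*]$ have length $\delta+\alpha_0$ and center $-\alpha_1/(\xi(\delta+\alpha_0))$. The function $\mathbf 1_{[a_*,b_*]}-\mathbf 1_{[a,b]}$ has integral $\alpha_0$, first moment $-\alpha_1/\xi$, support in $[-2\delta,2\delta]$, and $L^1$ norm $O(\eta)$. Taylor's formula gives

$$\Psi_{a_*,b_*}=\Psi_{a,b}+\alpha_0\gamma+\xi^{-1}\alpha_1\gamma'+O(\delta^2\eta).$$

As $\delta^2\eta=O(\xi^{-3})=O(1/L)$, this settles Case 1.

**Case 2: $\delta<H/\xi$.** We show that $R_S$ is nearly of rank one, which forces $V_S$ to be nearly Gaussian.

Move the two groups apart symmetrically until the separation is $H/\xi$, and call the result $T$. Put $\phi_x(t)=\sqrt{\gamma(x-t)}$. By Case 1 and Theorem 3.4, there is an interval $I_T\subset[-2H/\xi,2H/\xi]$ with

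$$R_T(x,y)=\int_{I_T}\phi_x\phi_y\,dt+O(1/L),\qquad x,y\in I.$$

We have $\phi_y(t)-e^{-y^2}\phi_0(t)=O(|t|)$. Hence the variance of $Z(y)-e^{-y^2}Z(0)$ given the observations on $T$ is $O(1/L)$. Moving observations away increases the variance, so on $I$

$$V_{S\cup\{0\}}\le V_{T\cup\{0\}}=O(1/L),\qquad V_S\le V_T=O(1/\xi).$$

With $\psi=R_S(\cdot,0)/\sqrt{V_S(0)}>0$, it follows that $R_S(x,y)=\psi(x)\psi(y)+O(1/L)$ on $I\times I$.

Let $x_1$ maximize $\psi$ on $I$, and put $v=\psi(x_1)^2\le V_S(x_1)$ and $\tau=1/(Lv)$. If $\tau$ exceeds a small absolute constant, then $V_S=O(1/L)$ on $I$, and we take $a_*=b_*=0$. Otherwise (3.11) gives $|x_1|\le\frac14\log L$. By Theorem 3.4, the function $g(t)=\psi(x_1+t)/\psi(x_1)\le1$ satisfies

$$g(s)g(t)=e^{-(s-t)^2/2}\,g\Big(\frac{s+t}2\Big)^2+O(\tau),\qquad s,t\in I-x_1. \tag{3.13}$$

Taking $s=-t$ shows that $g\ge c$ on $[-2,2]$. On this interval $\zeta(t)=\log g(t)+t^2$ therefore satisfies

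$$\zeta(s)+\zeta(t)-2\zeta\Big(\frac{s+t}2\Big)=O(\tau).$$

Subtract from $\zeta$ its affine interpolant at $\pm2$. Apply the last relation with the midpoint at a point where the remainder has largest modulus, and with $s$ at the nearer endpoint. This shows that the remainder is $O(\tau)$. Since $g(0)=1\ge g$, we obtain $g=g_*+O(\tau)$ on $[-2,2]$, where $g_*(t)=e^{\alpha t-t^2}$ and $|\alpha|\le1$.

The function $g_*$ satisfies (3.13) exactly, and $g+g_*\le3$. Taking $s=0$ gives

$$|g-g_*|(t)\le3e^{-2}\,|g-g_*|(t/2)+O(\tau)\qquad\text{for }|t|\ge2.$$

As $3e^{-2}<1$, we have $g=g_*+O(\tau)$ on all of $I-x_1$. Thus

$$V_S=\delta_*\,\gamma(\cdot-x_1-\alpha/2)+O(1/L)\quad\text{on }I,\qquad 0<\delta_*\le Cv=O(1/\xi).$$

Let $[a_*,b_*]$ have length $\delta_*$ and center $x_1+\alpha/2$. Its profile differs from this Gaussian by $O(\delta_*^3)=O(1/L)$. ∎

> *Far from the observations, the posterior covariance in a gap is determined by two numbers, up to an error of order $1/D$.*

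## 4. Lower Bounds

The family of profiles cannot be made smaller. Given $a\le b$, translate two tight clusters from Example 2.2 so that their fronts are $a$ and $b$. As their sizes grow, Theorems 3.4 and 3.8 show that the corresponding kernel in (1.2) arises as a limit. We now show that the rates cannot be improved either.

### 4.1. The Rate $1/D$

The following bound applies to both Theorem 3.4 and Theorem 3.9.

**Theorem 4.1.** *For every large $n$ there are a design $S$ of $n$ points and two pairs $(x,y)$ in its right unbounded gap, with $D(x,y)\sim\sqrt n$, that have the following property. For every function $F$, at least one of the pairs satisfies*

$$|R_S(x,y)-\kappa(x,y)F(x+y)|\ge\frac1{25\,D(x,y)}.$$

*Proof.* Take the pairs $(\sqrt n,\sqrt n)$ and $(\sqrt n+1,\sqrt n-1)$. They have the same sum, and $\kappa$ equals $1$ and $e^{-2}$ at them. In the limit (2.1), their values of $R_S/\kappa$ differ by

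$$\int_{n-1}^n\frac{t^{n-1}e^{-t}}{(n-1)!}\,dt\sim\frac1{\sqrt{2\pi n}}.$$

One of the two errors is at least this difference divided by $1+e^2$. Since $(1+e^2)\sqrt{2\pi}<25$, a sufficiently tight cluster has the stated property. ∎

### 4.2. The Rate $D^{-1/3}$

Here we place two clusters so that their fronts coincide. The profile $\Psi_{a,b}$ then vanishes, but the variance is much larger than $1/D$.

**Theorem 4.2.** *For arbitrarily large $L$ there is a design $S=S^-\cup S^+$, with $\operatorname{dist}(0,S^\pm)=L$ and fronts $a=b=0$, such that*

$$V_S(0)\ge cL^{-1/3}.$$

*Moreover, for any $\tilde a$ and $\tilde b$, at least one of*

$$|V_{S^-}-\Psi_{\tilde a,\infty}|,\qquad |V_{S^+}-\Psi_{-\infty,\tilde b}|,\qquad |V_S-\Psi_{\tilde a,\tilde b}|$$

*is at least $cL^{-1/3}$ at $0$. Hence no rule that computes $\tilde a$ from the left observations and $\tilde b$ from the right observations, with infinite values for an empty side, has uniform error $o(D^{-1/3})$.*

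*Proof.* Let $S^-$ be a tight cluster of many points, translated so that its front is $0$. Put $L=-\max S^-$ and $S^+=-S^-$. By (2.1), the functions $\lambda_j(t)$ of $S^-$ approach $-2t+t^2/(L+t)$ as the cluster shrinks. So we may assume

$$\lambda_j(t)\ge-2t+\frac{t^2}{2L}-\frac1L,\qquad |t|\le L/2. \tag{4.1}$$

Put $\xi=L^{1/3}$, $u_1=1/\xi$, $u_2=H_2/\xi$ and $z=H_1\xi$, with absolute constants $H_1,H_2>1$ chosen below. The design $S_u$ has separation $u$. For $u\in[u_1,u_2]$, Lemma 3.7 shows that all right functions satisfy

$$g_u(0)\ge c_1g_u^0(0),\qquad c_1=1-e^{-c_0}. \tag{4.2}$$

Fix a left weight $f=|\ell_j|$. We claim that $\chi_{f_{u_1}}(0)\ge c$.

First we estimate $f_{u_1}$ and $f_{u_2}$ at $z$. Let $g=|\ell_i|$ be a right weight of $S_{u_1}$. By (4.1) and its mirror image,

$$(\log(g^0/f^0))'(t)\le2u_1+\frac2L-\frac{t^2}{2L}\qquad\text{on }[0,z].$$

By Lemma 3.1, $f_{u_1}/g$ is nonincreasing. Together with (4.2) and Lemma 3.3(b), this gives

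$$\frac{f_{u_1}(z)}{f^0(z)}\le\frac{f^0(0)\,g^0(z)}{c_1\,g^0(0)\,f^0(z)}\le c_1^{-1}\exp\big(4H_1-H_1^3/6\big).$$

Choose $H_1$ so that the right side is at most $1/2$. Then choose $H_2$ so that Lemma 3.7 gives $f_{u_2}(z)\ge\frac34f^0(z)$. Thus $(f_{u_2}-f_{u_1})(z)\ge\frac14f^0(z)$.

Next we transfer this bound to $0$. For $u\in[u_1,u_2]$, (4.2) and (3.7) show that every right function satisfies

$$\frac{g_u(z)}{g_u(0)}\le\frac{g_u^0(z)}{c_1g_u^0(0)}\le C\,\frac{f^0(z)}{f^0(0)},$$

because $u_2z$ and $z^3/L$ are bounded. By Lemma 3.3(a), $f_{u_2}-f_{u_1}$ is a positive mixture of these functions, so it satisfies the same inequality. Hence $(f_{u_2}-f_{u_1})(0)\ge cf^0(0)$. Since $f_{u_2}\le f^0$, the claim follows.

Now let $0\le u\le u_1$. By Lemma 3.3,

$$\chi_{f_u}(u)\ge\chi_{f_u}(0)\ge\chi_{f_{u_1}}(0)\ge c.$$

The design $S_u$ is symmetric about $u/2$, so every right weight satisfies $|\ell_{i,u}(0)|\le(1-c)|\ell^0_{i,u}(0)|$. By (3.9), $\sum_{i>k}|m^0_{i,u}\ell^0_{i,u}|(0)\ge c$. Formula (3.4) therefore gives $E(0)\ge cu_1$. Since $V_{S^\pm}(0)=\frac12+O(1/L)$, we obtain $V_S(0)\ge cL^{-1/3}$.

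Finally, $\Psi_{\tilde a,\tilde b}=(\Psi_{\tilde a,\infty}+\Psi_{-\infty,\tilde b}-1)_+$. If all three errors at $0$ are at most $\eta$, then $V_S(0)\le3\eta+O(1/L)$. This proves the second assertion. ∎

The results are summarized below, for points in a common gap.

| Approximation to $R_S(x,y)/\kappa(x,y)$ | Worst-case error in $R_S$ | Upper bound | Lower bound |
|---|---|---|---|
| Variance at the midpoint | order $1/D$ | Theorem 3.4 | Theorem 4.1 |
| Profile with parameters chosen jointly | order $1/D$ | Theorem 3.9 | Theorem 4.1 |
| Profile with one parameter from each side | order $D^{-1/3}$ | Theorems 3.4, 3.5, 3.8 | Theorem 4.2 |

## 5. Conclusion

For noise-free observations on the line, and points in a common gap, we determined how far the small bandwidth estimate (1.1) can be made independent of the design. The factor $\sqrt r\,\Gamma_2$ can be removed once the prior covariance is multipl by an error function profile with two parameters. The Gaussian decay in $D$ must then give way to the rate $1/D$, or to $D^{-1/3}$ if the two sides are treated separately.

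The fronts generally require a linear solve, although Example 2.3 gives a scalar equation for uniform grids and Proposition 3.6 gives bounds for all designs. Locating them to high accuracy in $O(r)$ operations would turn (1.2) into an indicator as inexpensive as those of [2]. Our arguments rely on the order structure of the line and do not cover higher dimensions or noisy observations.
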